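# Trace Norm Minimization with Ill-Conditioned Features: Convergence Rates Governed by the Size of the Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task least squares and multinomial logistic regression learn a low-rank matrix $W$ through a smooth convex loss of the predictions $XW$. The standard guarantees for their trace norm formulations deteriorate polynomially with the conditioning of the feature matrix $X$. Whitening the features is no remedy, since it changes the trace norm. This study shows that the rates of the whitened problem are nevertheless attainable, up to logarithmic factors, once the Gram matrix $X^TX$ is available.

On the theoretical side, every matrix is shown to have a rank-one decomposition that is optimal for $\|W\|_{tr}$ and $\|XW\|_{tr}$ simultaneously.

On the algorithmic side, three results follow, all in exact arithmetic. For a nonnegative $L$-smooth loss, a distributed Frank-Wolfe algorithm has error $O(L\rho^2/t)$ with high probability, where $\rho$ is a given bound on $\|XW^*\|_{tr}$. Its communication has no other dependence on $X$. For the penalized problem, an accelerated algorithm has error $\tilde O(L\|XW^*\|_F^2/t^2)$, using one gradient and logarithmically many eigendecompositions per epoch. Finally, penalized multi-task least squares is solved to relative error $\varepsilon$ with $\tilde O(\varepsilon^{-1/2})$ eigendecompositions and matrix products.

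## 1 Introduction

Suppose that a thousand classifiers are trained on the same image features. The classes are related, so one asks the weight matrix $W\in\mathbb R^{d\times m}$ to have a small trace norm. This leads to

$$\min_W f(W)\quad\text{s.t.}\quad \|W\|_{tr}\le\theta, \tag{1.1}$$

or to its penalized form

$$\min_W F(W):=f(W)+\lambda\|W\|_{tr}. \tag{1.2}$$

The loss $f$ depends on $W$ only through the predictions $XW$, where $X\in\mathbb R^{n\times d}$ holds the features.

Zheng (2017) solved (1.1) in a star network by combining Frank-Wolfe with distributed power iteration. The error after $t$ epochs is of order $L\|X\|_{sp}^2\theta^2/t$. This product pairs the strongest direction of the features with the norm of the weights, which tends to be spent on the weakest directions. With correlated features, it can be arbitrarily larger than the predictions themselves.

Without the trace norm, one would whiten $X$. With it, the two obvious approaches fail. A change of variables does nothing for Frank-Wolfe, which is affine invariant. A proximal method in the whitened metric must solve, at every step, a trace norm regularized least squares problem with the same ill-conditioned $X$.

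This study takes a third approach. It whitens $X$ partially, at logarithmically many scales, and lets each scale supply one part of the solution. The key fact is that splitting the solution in this way costs nothing in trace norm.

Section 2 fixes the setting and Section 3 proves the decomposition results. Sections 4, 5 and 6 treat Frank-Wolfe, acceleration and least squares.

### 1.1 Contributions

Let $W^*$ be a solution. Under the smoothness assumption (2.1), the bounds compare as follows, with constants omitted.

| Setting | Standard bound | This study |
|---|---|---|
| Frank-Wolfe for (1.1), $f\ge0$ | $L\Vert X\Vert_{sp}^2\theta^2/t$ | $L\rho^2/t$, for a given $\rho\ge\Vert XW^*\Vert_{tr}$ |
| Accelerated method for (1.2) | $L\Vert X\Vert_{sp}^2\Vert W^*\Vert_F^2/t^2$ | $kL\Vert XW^*\Vert_F^2/t^2$, with $k$ logarithmic |
| Least squares (1.2), relative error $\varepsilon$ | polynomially many operations in the conditioning | $\varepsilon^{-1/2}$ operations, times logarithms |

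These are Theorems 4.2, 5.2 and 6.1. In the second row, $k$ is the logarithm of $\|X\|_{sp}\|W^*\|_F/\|XW^*\|_F$ plus a constant, so the dependence on this ratio drops from quadratic to logarithmic. That result covers general, symmetric and positive semidefinite (PSD) matrices. For general matrices, $k$ can be made independent of the spectrum of $X$ (Corollary 5.3).

Apart from $k$, the first two rates are already the best possible for $X=I$, among low-rank updates and gradient methods respectively.

### 1.2 Related work

The closest works are Zheng (2017) and Zheng, Bellet and Gallinari (2018), which build on Jaggi (2013). Section 4 keeps their communication pattern and differs in three ways. First, the master receives $X^TX$ once. Second, it computes several ridge-whitened singular vectors in parallel and combines two of them. Third, the curvature of the whole trace norm ball no longer appears in the rate.

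Ji and Ye (2009), Toh and Yun (2010), and Lu, Monteiro and Yuan (2012) developed accelerated methods for (1.2) in the Euclidean metric. Linear rates are known under strong convexity, for instance for the rank-$k$ Frank-Wolfe of Allen-Zhu et al. (2017) and for the PSD least squares method of Gillis and Sharma (2018). Their iteration counts are polynomial in the condition number. They remain preferable for very high accuracy on well-conditioned data.

Proximal Newton methods (Lee, Sun and Saunders 2014) remove the conditioning from the outer loop but leave it in the subproblem. Ridge-whitened singular vectors appear in reduced-rank ridge regression (Mukherjee and Zhu 2011), which constrains the rank and not the trace norm.

Several tools are borrowed. The basis in Lemma 3.1 is the optimal measurement of Fuchs and Caves (1995) for quantum fidelity. The semidefinite lift is that of Fazel, Hindi and Boyd (2001), and the acceleration scheme is that of Auslender and Teboulle (2006). Section 6 uses the variational form of Argyriou, Evgeniou and Pontil (2008), with a geodesic argument in the spirit of Allen-Zhu et al. (2018).

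## 2 Background

I write $|u|$ for the Euclidean norm, and $\|\cdot\|_F$, $\|\cdot\|_{sp}$, $\|\cdot\|_{tr}$ for the Frobenius, spectral and trace norms. The matrix $[M]_+$ is the symmetric matrix $M$ with its negative eigenvalues set to zero. Arithmetic and eigendecompositions are taken to be exact.

### 2.1 Smoothness

Throughout, $X\ne0$, and $f:\mathbb R^{d\times m}\to\mathbb R$ is convex, differentiable, and satisfies

$$f(W+\Delta)\le f(W)+\langle\nabla f(W),\Delta\rangle+\tfrac L2\|X\Delta\|_F^2\qquad\text{for all }W,\Delta. \tag{2.1}$$

Multi-task least squares, $\frac12\|XW-Y\|_F^2$, has $L=1$. Multinomial logistic regression has $L=1/2$. Both losses are nonnegative.

### 2.2 Star network

The samples are split among slaves, which talk to a master in synchronous rounds. A product of $\nabla f(W)$ or its transpose with a vector takes one round and $d+m$ numbers per slave.

I also assume that the master holds an eigendecomposition of $X^TX$. This takes one initial message of $d^2$ numbers per slave and $O(d^3)$ operations at the master. A product with $(I+\tau X^TX)^{-1}$ then costs $O(d^2)$ operations for any $\tau\ge0$.

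### 2.3 Lanczos iteration

**Proposition 2.1** (Kuczyński and Woźniakowski 1992). *Let $Q$ be an $m\times m$ PSD matrix, $b$ a uniformly random unit vector, and $\eta\in(0,1)$. Let the unit vector $v$ maximize $v^TQv$ over $\operatorname{span}\{b,Qb,\dots,Q^{K-1}b\}$. Then*

$$\Pr\{v^TQv<(1-\eta)\lambda_{\max}(Q)\}\le2\sqrt m\,e^{-\sqrt\eta\,(2K-1)}.$$

## 3 Simultaneous decompositions

The singular value decomposition of $W$ is optimal for $\|W\|_{tr}$, but generally not for $\|XW\|_{tr}$. This section finds a decomposition that is optimal for both, and then gives its counterpart for the Frobenius norm.

**Lemma 3.1.** *Let $K_1\succeq0$ and $K_2\succ0$. There are an orthogonal matrix $O$ and numbers $\xi_a\ge0$ such that*

$$(O^TK_1O)_{ab}=\xi_a\xi_b\,(O^TK_2O)_{ab}\quad\text{for all }a,b,$$

$$\sum_a\xi_a(O^TK_2O)_{aa}=\operatorname{tr}\big(K_2^{1/2}K_1K_2^{1/2}\big)^{1/2}.$$

*Proof.* The matrix $T=K_2^{-1/2}(K_2^{1/2}K_1K_2^{1/2})^{1/2}K_2^{-1/2}$ is PSD and satisfies $TK_2T=K_1$. Write $T=O\operatorname{diag}(\xi)O^T$. The first identity follows, and both sides of the second equal $\operatorname{tr}(TK_2)$. ∎

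### 3.1 Two trace norms

**Theorem 3.2.** *For all $X$ and $W$, there is a finite decomposition $W=\sum_au_av_a^T$ with $|v_a|=1$ such that*

$$\sum_a|u_a|=\|W\|_{tr}\qquad\text{and}\qquad\sum_a|Xu_a|=\|XW\|_{tr}.$$

*Proof.* Suppose $W\ne0$, and let $W=U\Sigma V^T$ be a thin singular value decomposition with $\Sigma\succ0$. Apply Lemma 3.1 to $K_2=\Sigma$ and $K_1=\Sigma^{1/2}U^TX^TXU\Sigma^{1/2}$.

Let $l_a$ and $r_a$ be the columns of $U\Sigma^{1/2}O$ and $V\Sigma^{1/2}O$. Then $W=\sum_al_ar_a^T$, and

$$|l_a|^2=|r_a|^2=(O^T\Sigma O)_{aa},\qquad |Xl_a|=\xi_a|r_a|.$$

Put $u_a=|r_a|\,l_a$ and $v_a=r_a/|r_a|$. We get $\sum_a|u_a|=\operatorname{tr}\Sigma$ and

$$\sum_a|Xu_a|=\sum_a\xi_a(O^T\Sigma O)_{aa}=\operatorname{tr}(\Sigma U^TX^TXU\Sigma)^{1/2}=\|XW\|_{tr}.\qquad∎$$

### 3.2 A family of metrics

Projection onto the PSD cone in a metric $\operatorname{tr}(P\Delta P\Delta)$ takes one eigendecomposition. The metric we need has the form $\operatorname{tr}(H_1\Delta H_2\Delta)$, and in general no single $P$ approximates it well. The next lemma replaces it by a short family.

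Let $k\ge1$ be an integer, and let $H_1,H_2\succ0$ satisfy $H_1\preceq2\cdot4^kH_2$ and $H_2\preceq2\cdot4^kH_1$. For $j=-k,\dots,k$ and symmetric $\Delta$, define

$$P_j=2^{-j}H_1+2^jH_2,\qquad\|\Delta\|_j^2=\operatorname{tr}(P_j\Delta P_j\Delta). \tag{3.1}$$

**Lemma 3.3.**

1. *For every $j$ and every symmetric $\Delta$, we have $\|\Delta\|_j^2\ge2\operatorname{tr}(H_1\Delta H_2\Delta)$.*
2. *Every $M\succeq0$ is a sum $\sum_jU_j$ of matrices $U_j\succeq0$ with $\sum_j\|U_j\|_j^2\le\frac92\operatorname{tr}(H_1MH_2M)$.*

*Proof.* For the first statement, expand (3.1) and drop the nonnegative terms in $\operatorname{tr}(H_1\Delta H_1\Delta)$ and $\operatorname{tr}(H_2\Delta H_2\Delta)$.

For the second, suppose $M\neq0$. Write $M=RR^T$ with $R$ of full column rank and columns $r_a$, and put $K_i=R^TH_iR$. By Lemma 3.1, after replacing $R$ with $RO$, we have $(K_1)_{ab}=\xi_a\xi_b(K_2)_{ab}$.

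Since $\xi_a^2=r_a^TH_1r_a/r_a^TH_2r_a$, every $\xi_a$ lies in $[2^{-k-1/2},2^{k+1/2}]$. Partition the indices into sets $I_j$ so that $\xi_a\in[2^{j-1/2},2^{j+1/2}]$ for $a\in I_j$, and let $U_j=\sum_{a\in I_j}r_ar_a^T$. Then

$$\|U_j\|_j^2=\sum_{a,b\in I_j}(r_a^TP_jr_b)^2=\sum_{a,b\in I_j}\big(2^{-j}\xi_a\xi_b+2^j\big)^2(K_2)_{ab}^2 .$$

For $a,b\in I_j$, the number $x=4^{-j}\xi_a\xi_b$ lies in $[\frac12,2]$. The squared factor therefore equals $(x+2+1/x)\,\xi_a\xi_b\le\frac92\xi_a\xi_b$. Adding the nonnegative terms in which $a$ and $b$ belong to different sets gives

$$\sum_j\|U_j\|_j^2\le\tfrac92\sum_{a,b}\xi_a\xi_b(K_2)_{ab}^2=\tfrac92\operatorname{tr}(K_1K_2)=\tfrac92\operatorname{tr}(H_1MH_2M).\qquad∎$$

The algorithms below never compute these decompositions. They are used only in the analysis.

## 4 Distributed Frank-Wolfe

This section treats (1.1). Given $\rho>0$, let

$$\mathcal D=\{W:\ \|W\|_{tr}\le\theta,\ \|XW\|_{tr}\le\rho\}.$$

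If $\rho\ge\|XW^*\|_{tr}$, the second constraint does not change the optimal value, and it brings the curvature down to $O(L\rho^2)$. The difficulty is the linear subproblem over an intersection of two trace norm balls. Theorem 3.2 reduces it to top eigenvectors.

### 4.1 Algorithm

Let $\hat X=(\theta/\rho)X$, so that the second constraint reads $\|\hat XW\|_{tr}\le\theta$. For a failure probability $\alpha\in(0,1)$, set

$$\nu=\sqrt{12+\frac{2f(0)}{L\rho^2}},\qquad\gamma_t=\frac2{t+2},\qquad\eta_t=\frac{\gamma_t}{4\nu},\qquad k_t=\Big\lceil\log_2\frac1{\eta_t}\Big\rceil,$$

$$K_t=\Big\lceil\frac12+\frac1{2\sqrt{\eta_t}}\ln\frac{2\sqrt m\,(2k_t+1)(t+1)(t+2)}\alpha\Big\rceil .$$

**Algorithm 1.** Start from $W_0=0$. At epoch $t=0,1,\dots$, write $G=-\nabla f(W_t)$.

1. *Master and slaves.* For all $|j|\le k_t$ in parallel, run Lanczos iteration of order $K_t$, from a fresh random vector, on
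$$Q_j=G^T(I+4^j\hat X^T\hat X)^{-1}G.$$
Call the resulting unit vector $v_j$.
2. *Master and slaves.* Compute $u_j=(I+4^j\hat X^T\hat X)^{-1}Gv_j$ and $g_j=G^Tu_j$. Discard any $j$ with $g_j=0$.
3. *Master.* Find an optimal vertex of the linear program
$$\max_{c\ge0}\ \sum_jc_j|g_j|\quad\text{s.t.}\quad\sum_jc_j|u_j|\le\theta,\quad\sum_jc_j|\hat Xu_j|\le\tfrac54\theta .$$
4. *Master and slaves.* Set $S=\sum_jc_ju_jg_j^T/|g_j|$ and $W_{t+1}=(1-\gamma_t)W_t+\gamma_tS$.

The gradient is used only through products with vectors. A vertex in Step 3 has at most two nonzero coordinates, so

$$\operatorname{rank}S\le2,\qquad\|S\|_{tr}\le\theta,\qquad\|XS\|_{tr}\le\tfrac54\rho. \tag{4.1}$$

The original constraint is respected exactly, and only the auxiliary one is relaxed.

### 4.2 Linear subproblem

I omit the subscript $t$ in this subsection. Note that $\eta<1/4$.

**Lemma 4.1.** *If $v_j^TQ_jv_j\ge(1-\eta)\lambda_{\max}(Q_j)$ for all $j$, then every $W\in\mathcal D$ satisfies*

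$$\langle G,S\rangle\ge\langle G,W\rangle-4\eta\,|\langle G,W\rangle| .$$

*Proof.* The value of the linear program is $\langle G,S\rangle\ge0$. We may therefore suppose $\langle G,W\rangle>0$, and in particular $G\neq0$.

Let $\tau=4^j$. The maximum of $|G^Tu|^2/(|u|^2+\tau|\hat Xu|^2)$ over $u\ne0$ is $\lambda_{\max}(Q_j)$. At $u=u_j$, this ratio equals

$$\frac{|Q_jv_j|^2}{v_j^TQ_jv_j}\ge v_j^TQ_jv_j\ge(1-\eta)\lambda_{\max}(Q_j)>0 .$$

Thus no index is discarded.

By linear programming duality, there are $a,b\ge0$ such that

$$\langle G,S\rangle=\theta\big(a+\tfrac54b\big),\qquad|G^Tu_j|\le a|u_j|+b|\hat Xu_j|\quad\text{for all }j.$$

They are not both zero. By Cauchy-Schwarz, the ratio at $u_j$ is at most $a^2+b^2/\tau$. Hence every $u\ne0$, with $x=|u|$ and $y=|\hat Xu|$, satisfies

$$(1-\eta)|G^Tu|^2\le(a^2+b^2/\tau)(x^2+\tau y^2)\qquad\text{for all }\tau\in\{4^{-k},\dots,4^k\}. \tag{4.2}$$

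Now let us choose $\tau$. Put

$$a'=a+\eta b,\quad b'=b+\eta a,\quad x'=x+\eta y,\quad y'=y+\eta x .$$

Both $b'/a'$ and $x'/y'$ lie in $[\eta,1/\eta]$, so $\tau^*=b'x'/(a'y')$ lies in $[4^{-k},4^k]$. Take a grid point $\tau$ with $\tau/\tau^*\in[\frac12,2]$. Replacing $a,b,x,y$ by their primed versions can only increase the right side of (4.2), which becomes

$$a'^2x'^2+b'^2y'^2+a'b'x'y'\Big(\frac\tau{\tau^*}+\frac{\tau^*}\tau\Big)\le\big(a'x'+\tfrac54b'y'\big)^2 .$$

Therefore $\sqrt{1-\eta}\,|G^Tu|\le a'x'+\frac54b'y'$.

Apply this inequality to each left vector of the decomposition of $W$ given by Theorem 3.2 for $\hat X$. The $x$'s sum to at most $\theta$, and so do the $y$'s. It follows that

$$\sqrt{1-\eta}\,\langle G,W\rangle\le(1+\eta)\,\theta\big(a'+\tfrac54b'\big)\le(1+\eta)\big(1+\tfrac54\eta\big)\langle G,S\rangle .$$

Thus $\langle G,S\rangle\ge(1-\eta)^2(1-\frac54\eta)\langle G,W\rangle\ge(1-4\eta)\langle G,W\rangle$. ∎

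### 4.3 Convergence rate

**Theorem 4.2.** *Suppose that (2.1) holds and $f\ge0$. The iterates of Algorithm 1 satisfy $\|W_t\|_{tr}\le\theta$ and $\operatorname{rank}W_t\le2t$. With probability at least $1-\alpha$,*

$$f(W_t)-\min_{\mathcal D}f\le\frac{17L\rho^2}{t+2}\qquad\text{for all }t\ge1 .$$

*Epoch $t$ takes $O(K_t)$ rounds, each with $O(k_t(d+m))$ numbers per slave.*

*Proof.* The statements on norm, rank and communication follow from (4.1) and the description of the algorithm.

By Proposition 2.1, each Lanczos run of epoch $t$ fails with conditional probability at most $\alpha/((2k_t+1)(t+1)(t+2))$. These probabilities sum to $\alpha$. From now on, suppose that no run fails.

Let $W$ minimize $f$ on $\mathcal D$, and put $h_t=f(W_t)-f(W)$ and $C=\frac{33}8L\rho^2$. We prove by induction that $h_t\le4C/(t+2)$ for $t\ge1$. Since $0\in\mathcal D$, this bound implies

$$f(W_t)\le f(0)+6L\rho^2, \tag{4.3}$$

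which also holds at $t=0$.

By (2.1) and $f\ge0$, the quadratic $s\mapsto f(W_t)-s\langle G,W\rangle+\frac L2s^2\rho^2$ is nonnegative. Its discriminant and (4.3) give

$$|\langle G,W\rangle|\le\rho\sqrt{2Lf(W_t)}\le\nu L\rho^2 .$$

Lemma 4.1 then yields $\langle G,S\rangle\ge\langle G,W\rangle-\gamma_tL\rho^2$.

By (4.1), $\|X(S-W_t)\|_F\le\frac52\rho$. By convexity, $\langle G,W-W_t\rangle\ge h_t$. Hence

$$h_{t+1}\le h_t-\gamma_t\langle G,S-W_t\rangle+\tfrac{25}8L\rho^2\gamma_t^2\le(1-\gamma_t)h_t+C\gamma_t^2 .$$

For $t=0$, this gives $h_1\le C$. For $t\ge1$, it gives $h_{t+1}\le4C(t+1)/(t+2)^2\le4C/(t+3)$. ∎

If $\rho\ge\|XW^*\|_{tr}$, problem (1.1) is therefore solved to accuracy $\varepsilon\le L\rho^2$ in $\tilde O\big(\sqrt\nu\,(L\rho^2/\varepsilon)^{3/2}\big)$ rounds. The singular values of $X$ appear nowhere, not even in the logarithms. The choice $\rho=\|X\|_{sp}\theta$ is always valid and recovers the classical rate. When no better bound is known, one can halve it repeatedly and keep the best output, since every output is feasible.

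**Remark.** The classical algorithms really do suffer from conditioning. Take $m=1$, $\theta=\sqrt d$, and the least squares loss

$$f(w)=\tfrac12(w_1-1)^2+\tfrac d2\sum_{i<d}(w_{i+1}-w_i)^2 .$$

The all-ones vector has loss zero and $|Xw^*|=1$, so Theorem 4.2 gives error $17/(t+2)$. A method that starts at zero and stays in the span of its gradients has $w_d=0$ during its first $d-1$ iterations. By Cauchy-Schwarz, its error is then at least $1/4$. This applies to classical Frank-Wolfe and to accelerated projected gradient.

**Remark.** The rate is optimal for iterates of rank $O(t)$, by the argument of Jaggi (2013). Take $X=I_{4t}$, $\theta=\rho$ and $f(W)=\frac L2\|W-\frac\rho{4t}I\|_F^2$. Every matrix of rank at most $2t$ has error at least $L\rho^2/(16t)$.

## 5 Acceleration

When the master can afford to centralize the gradient and compute eigendecompositions, the rate improves to $1/t^2$ and the trace norm of the predictions becomes their Frobenius norm. I start with the PSD cone, to which the other cases reduce.

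### 5.1 Positive semidefinite cone

Let $\varphi$ be convex and differentiable on symmetric matrices. Suppose that, for nonzero matrices $A$ and $B$,

$$\varphi(M+\Delta)\le\varphi(M)+\langle\nabla\varphi(M),\Delta\rangle+\tfrac L2\|A\Delta B^T\|_F^2 . \tag{5.1}$$

Write $a=\|A\|_{sp}$ and $b=\|B\|_{sp}$. For an integer $k\ge1$, set

$$H_1=\frac{A^TA}{a^2}+4^{-k}I,\qquad H_2=\frac{B^TB}{b^2}+4^{-k}I,\qquad\beta=\frac{(2k+1)La^2b^2}2 .$$

These matrices satisfy the hypothesis of Lemma 3.3. The algorithm keeps one PSD variable for each metric in (3.1), and all of them share one gradient.

**Algorithm 2.** Start from $M_0=0$ and $Z_j=0$ for $|j|\le k$. At epoch $t=0,1,\dots$, let $\gamma=2/(t+2)$.

1. *Master and slaves.* Compute $C=\nabla\varphi(N)$ at $N=(1-\gamma)M_t+\gamma\sum_jZ_j$.
2. *Master.* For each $j$, compute
$$Z_j^+=P_j^{-1/2}\Big[P_j^{1/2}Z_jP_j^{1/2}-\frac{t+1}{2\beta}P_j^{-1/2}CP_j^{-1/2}\Big]_+P_j^{-1/2}.$$
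3. *Master.* Set $M_{t+1}=(1-\gamma)M_t+\gamma\sum_jZ_j^+$ and $Z_j\leftarrow Z_j^+$.

**Theorem 5.1.** *Under (5.1), the iterates are PSD, and for every $M\succeq0$ and $t\ge1$,*

$$\varphi(M_t)-\varphi(M)\le\frac{14kL}{t^2}\Big(\|AMB^T\|_F^2+3\cdot4^{-k}a^2b^2\|M\|_F^2\Big).$$

*Proof.* For a tuple $Z=(Z_j)$, write $\|Z\|^2=\sum_j\|Z_j\|_j^2$. Let $U=(U_j)$ be the decomposition of $M$ from Lemma 3.3.

We have $M_{t+1}-N=\gamma\sum_j(Z_j^+-Z_j)$, and $\|A\Delta B^T\|_F^2\le a^2b^2\operatorname{tr}(H_1\Delta H_2\Delta)$ for symmetric $\Delta$. Cauchy-Schwarz and the first part of Lemma 3.3 give

$$\frac L2\|A(M_{t+1}-N)B^T\|_F^2\le\frac{\beta\gamma^2}2\|Z^+-Z\|^2\le\frac{\gamma\beta}{t+1}\|Z^+-Z\|^2 .$$

By (5.1) and convexity,

$$\varphi(M_{t+1})\le(1-\gamma)\varphi(M_t)+\gamma\Big[\varphi(N)+\Big\langle C,\sum_jZ_j^+-N\Big\rangle+\frac\beta{t+1}\|Z^+-Z\|^2\Big].$$

Congruence by $P_j^{1/2}$ preserves the PSD cone and turns $\|\cdot\|_j$ into the Frobenius norm. Step 2 therefore minimizes the bracket over all PSD tuples $Z^+$. By strong convexity of the bracket and convexity of $\varphi$, its minimum is at most

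$$\varphi(M)+\frac\beta{t+1}\big(\|U-Z\|^2-\|U-Z^+\|^2\big).$$

Put $h_t=\varphi(M_t)-\varphi(M)$ and multiply by $(t+1)(t+2)$:

$$(t+1)(t+2)h_{t+1}\le t(t+1)h_t+2\beta\big(\|U-Z\|^2-\|U-Z^+\|^2\big).$$

Summing over the epochs and using the second part of Lemma 3.3, we get

$$t(t+1)h_t\le2\beta\|U\|^2\le9\beta\operatorname{tr}(H_1MH_2M).$$

Finally, $\operatorname{tr}(H_1MH_2M)\le\|AMB^T\|_F^2/(a^2b^2)+3\cdot4^{-k}\|M\|_F^2$, and $\frac92(2k+1)\le14k$. ∎

### 5.2 General, symmetric and PSD matrices

**Theorem 5.2.** *Suppose that (2.1) holds, $\lambda\ge0$ and $k\ge1$. Consider (1.2) over general matrices or, when $m=d$, over symmetric or PSD matrices. There is an algorithm, using one gradient and $O(k)$ eigendecompositions and matrix products of order at most $d+m$ per epoch, whose iterates lie in the domain and satisfy*

$$F(W_t)-F(W)\le\frac{28kL}{t^2}\Big(\|XW\|_F^2+12\cdot4^{-k}\|X\|_{sp}^2\|W\|_F^2\Big)$$

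*for every $W$ in the domain and every $t\geq1$.*

*Proof.* For PSD matrices, apply Theorem 5.1 to $\varphi(M)=f(M)+\lambda\operatorname{tr}M$ with $A=X$ and $B=I$.

For general matrices, let $M$ have order $d+m$, with upper right block $M_{12}$. Take

$$\varphi(M)=f(M_{12})+\tfrac\lambda2\operatorname{tr}M,\qquad A=[X\ \ 0],\qquad B=[0\ \ I].$$

Every $M\succeq0$ satisfies $\|M_{12}\|_{tr}\le\frac12\operatorname{tr}M$, so $F(M_{12})\le\varphi(M)$. Conversely, if $W=U\Sigma V^T$, the matrix $M=\binom UV\Sigma\binom UV^T$ has $M_{12}=W$, $\varphi(M)=F(W)$ and $\|M\|_F^2=4\|W\|_F^2$. Theorem 5.1 gives the claim for $W_t=(M_t)_{12}$.

For symmetric matrices, minimize $f(M-M')+\lambda\operatorname{tr}(M+M')$ over $M,M'\succeq0$. This function is at least $F(M-M')$. Run Algorithm 2 with $A=X$ and $B=I$, using one family $(Z_j)$ for each of $M$ and $M'$. The Cauchy-Schwarz step now has twice as many terms, so we double $\beta$, and the proof of Theorem 5.1 is otherwise unchanged.

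Compare with $M=[W]_+$ and $M'=[-W]_+$, where the function equals $F(W)$. Since $MM'=0$, we have $\|XM\|_F^2+\|XM'\|_F^2=\|XW\|_F^2$ and $\|M\|_F^2+\|M'\|_F^2=\|W\|_F^2$. ∎

The standard bound thus survives only with the weight $4^{-k}$. The main term is optimal up to the factor $k$. Already for $X=I$, $m=1$, $\lambda=0$ and $d\geq 2t+1$, methods that stay in the span of their gradients have worst-case error $\Omega(L|w^*|^2/t^2)$ (Nesterov 2004, Theorem 2.1.7).

For general matrices, the last trace of the spectrum of $X$ can be removed.

**Corollary 5.3.** *Suppose that (2.1) holds, and let $\lambda,\rho,\theta,\varepsilon>0$ be given. Put $r=\min(d,m)$ and*

$$k=\big\lceil\log_4\big(12(1+r\lambda^2\theta^2/\varepsilon^2)\big)\big\rceil .$$

*After $t=\lceil\sqrt{56kL\rho^2/\varepsilon}\,\rceil$ epochs of the above cost, one obtains $W_t\in\mathbb R^{d\times m}$ with $F(W_t)\le F(W)+2\varepsilon$ for every $W$ such that $\|XW\|_F\le\rho$ and $\|W\|_{tr}\le\theta$.*

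*Proof.* Let $s=\lambda\sqrt r\rho/\varepsilon$ and $J=(I+X^TX/s^2)^{1/2}$. Apply Theorem 5.2 to

$$\tilde F(V)=f(J^{-1}V)+\lambda\|V\|_{tr},$$

whose feature matrix $XJ^{-1}$ has spectral norm at most $s$. Return $W_t=J^{-1}V_t$. Since $J\succeq I$, we have $F(W_t)\le\tilde F(V_t)$.

The matrix $JW$ has the same nonzero singular values as $\binom W{XW/s}$. Hence $\|JW\|_{tr}\le\|W\|_{tr}+\sqrt r\rho/s$, which gives $\tilde F(JW)\le F(W)+\varepsilon$. Also,

$$s^2\|JW\|_F^2\le s^2\theta^2+\rho^2\le4^k\rho^2/12 .$$

Theorem 5.2 now gives $\tilde F(V_t)-\tilde F(JW)\le56kL\rho^2/t^2\le\varepsilon$. ∎

## 6 Multi-task least squares

In this section, $F(W)=\frac12\|XW-Y\|_F^2+\lambda\|W\|_{tr}$ on $\mathbb R^{d\times m}$, with $\lambda>0$ and minimum $F^*$. When the fit is good, $F^*$ is much smaller than $\|XW^*\|_F^2$, so Theorem 5.2 does not directly give a small relative error. A damped Newton loop around Algorithm 2 does.

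**Theorem 6.1.** *Let $\varepsilon\in(0,1]$ and $\Gamma=\|X\|_{sp}^2\|Y\|_F^2/\lambda^2$. From $X^TX$ and $X^TY$, one can compute $W$ with $F(W)\le(1+\varepsilon)F^*$ using*

$$O\Big(\varepsilon^{-1/2}\log^4\frac{2+\Gamma}\varepsilon\Big)$$

*eigendecompositions and matrix products of order at most $d$, and $O(d^2m)$ further operations. No assumption is made on the rank or the conditioning of $X$.*

### 6.1 Reformulation

Let $X=U\Sigma V^T$ be a thin singular value decomposition. Projecting $W$ onto the range of $V$ does not increase $F$. We may thus replace $(X,Y)$ by $(\Sigma,U^TY)$, which is computable from $X^TX$ and $X^TY$. This subtracts a nonnegative constant from $F$ and does not increase $\Gamma$. After rescaling $W$, we may suppose that $X$ is square and invertible, $\lambda=1$ and $Y\ne0$.

For $D\succeq0$, define

$$Z=I+XDX^T,\qquad G=X^TZ^{-1}Y,\qquad\psi(D)=\tfrac12\operatorname{tr}D+\tfrac12\operatorname{tr}(Y^TZ^{-1}Y).$$

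**Lemma 6.2.** *We have $F(DG)\le\psi(D)$, $\operatorname{tr}(G^TDG)\le2\psi(D)$ and $\min\psi=F^*$.*

*Proof.* Note that $Y-XDG=Z^{-1}Y$ and

$$\operatorname{tr}(Y^TZ^{-1}Y)=\|Z^{-1}Y\|_F^2+\operatorname{tr}(G^TDG).$$

Together with $\|DG\|_{tr}\le\frac12\operatorname{tr}D+\frac12\operatorname{tr}(G^TDG)$, this gives the two inequalities.

Conversely, given $W$, take $D=(WW^T)^{1/2}$. Then $W=D^{1/2}R$ for some $R$ with $\|R\|_F^2=\operatorname{tr}D=\|W\|_{tr}$. The matrix $Z^{-1/2}[I\ \ XD^{1/2}]$ has orthonormal rows and maps $\binom{Y-XW}R$ to $Z^{-1/2}Y$. Hence $\psi(D)\le F(W)$. ∎

### 6.2 Algorithm and analysis

Set

$$\ell=2+\ln(1+\Gamma),\quad s=\frac1{5\ell},\quad k=\lceil\log_4(4+6\Gamma^2)\rceil,\quad t=\Big\lceil\sqrt{\frac{280k}{s\varepsilon}}\,\Big\rceil .$$

**Algorithm 3.** Start from $D=0$. Repeat the following steps $\lceil\frac3s\ln\frac{2(1+\Gamma)}\varepsilon\rceil$ times, and then output $DG$.

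1. With $Z$ and $G$ evaluated at $D$, and $A=Z^{-1/2}X$, form the model
$$q(M)=\tfrac12\langle I-GG^T,M-D\rangle+\tfrac12\|A(M-D)G\|_F^2 .$$
2. Run $t$ epochs of Algorithm 2 on $q$, with $B=G^T$ and $L=1$, to obtain $M_t$.
3. Replace $D$ by $(D+M_t)/2$ if this decreases $\psi$.

*Proof of Theorem 6.1.* Let $D^*$ minimize $\psi$, with associated matrix $Z^*$, and put $h=\psi(D)-F^*$. Both $\operatorname{tr}D$ and $\operatorname{tr}D^*$ are at most $2\psi(D)\le\|Y\|_F^2$. Hence

$$I\preceq Z,\ Z^*\preceq(1+\Gamma)I,\qquad\psi(0)\le(1+\Gamma)F^*. \tag{6.1}$$

*The model bounds the progress.* For $M\succeq0$, let $E=A(M-D)A^T$, so that $E\succeq Z^{-1}-I\succ-I$. Put $P=(AA^T)^{-1}$ and $Q=Z^{-1/2}YY^TZ^{-1/2}$. Direct substitution gives

$$2q(M)=\langle P-Q,E\rangle+\operatorname{tr}(QE^2),$$

$$2\psi(M)-2\psi(D)=\operatorname{tr}(PE)+\operatorname{tr}\big(Q((I+E)^{-1}-I)\big). \tag{6.2}$$

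At $(D+M)/2$, the matrix $E$ is halved. Since

$$(I+E/2)^{-1}-I=-\tfrac12E+\tfrac14E^2(I+E/2)^{-1}\preceq-\tfrac12E+\tfrac12E^2,$$

we obtain

$$\psi\big((D+M)/2\big)\le\psi(D)+\tfrac12q(M). \tag{6.3}$$

*The model has a good feasible point.* Let $K=\log(Z^{-1/2}Z^*Z^{-1/2})$. By (6.1), $\|K\|_{sp}\le\ell-2$. Apply (6.2) at $M=D^*$, where $I+E=e^K$, and use the scalar inequality $e^x-1-x\ge x^2/(2+|x|)$. This gives

$$\langle P-Q,K\rangle+\tfrac1\ell\operatorname{tr}\big((P+Q)K^2\big)\le-2h. \tag{6.4}$$

Let $M^\circ$ be the matrix corresponding to $E=e^{sK}-I$. Since $x\mapsto x^s$ is operator monotone and $Z^*\succeq I$, we have $e^{sK}\succeq Z^{-s}\succeq Z^{-1}$. Thus $M^\circ\succeq0$.

Since $\|sK\|_{sp}\le1/5$, we have $0\preceq E-sK\preceq s^2K^2$ and $E^2\preceq2s^2K^2$. Write $\omega=\operatorname{tr}(QE^2)=\|A(M^\circ-D)G\|_F^2$. By (6.4),

$$2q(M^\circ)+\omega\le s\langle P-Q,K\rangle+5s^2\operatorname{tr}\big((P+Q)K^2\big)\le-2sh. \tag{6.5}$$

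*Algorithm 2 competes with this point.* We have $\|AD^{1/2}\|_{sp}\le1$, so Lemma 6.2 gives

$$\|AM^\circ G\|_F^2\le2\|ADG\|_F^2+2\omega\le4\psi(D)+2\omega .$$

Next, $e^{sK}-I\preceq s(e^K-I)$ implies $M^\circ\preceq(1-s)D+sD^*$. Thus $\|M^\circ\|_F\le\operatorname{tr}M^\circ\le2\psi(D)\le\|Y\|_F^2$. With $\|A\|_{sp}\le\|X\|_{sp}$ and $\|G\|_{sp}^2\le\Gamma$, we get

$$3\cdot4^{-k}\|A\|_{sp}^2\|G\|_{sp}^2\|M^\circ\|_F^2\le6\cdot4^{-k}\Gamma^2\psi(D)\le\psi(D).$$

Theorem 5.1, inequality (6.5) and the choice of $t$ now yield

$$q(M_t)\le-sh-\frac\omega2+\frac{14k}{t^2}\big(5\psi(D)+2\omega\big)\le-sh+\frac{s\varepsilon}4\psi(D).$$

By (6.3) and $\psi(D)=F^*+h$, the error after Step 3 is at most

$$\Big(1-\frac{3s}8\Big)h+\frac{s\varepsilon}8F^* .$$

Iterating and using (6.1), the final error is at most $\varepsilon F^*/3+\varepsilon F^*/2$. Lemma 6.2 transfers this bound to $F(DG)$.

There are $O(\ell(\ell+\log(1/\varepsilon)))$ repetitions. Each has $t=O(\ell/\sqrt\varepsilon)$ epochs of $O(k)=O(\ell)$ matrix operations. Inside the loop, $Y$ and $G$ enter only through $YY^T$ and $GG^T$, which have order at most $d$. This proves the stated cost. ∎

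## 7 Conclusion

This study asked whether the trace norm prevents us from preconditioning the features. At the sublinear rates considered here, it does not, provided that the Gram matrix is available.

- Frank-Wolfe keeps its low-rank updates and short messages, while its curvature is determined by the trace norm of the predictions.
- The accelerated rate of the whitened problem is reached up to a logarithmic factor, over general, symmetric and PSD matrices.
- Multi-task least squares has a relative-error algorithm whose cost is polylogarithmic in the scale of the data.

The results are theoretical, and I have not studied finite precision or run experiments. The initial $d\times d$ message and eigendecomposition may be too expensive when $d$ is very large. It also remains open whether the factor $k$ in Theorem 5.2 is necessary, and whether the exponent $1/2$ in Theorem 6.1 is optimal.
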